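\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\Zs}{\mathcal Z}
\newcommand{\Rs}{\mathcal R}
\newcommand{\Xs}{\mathcal X}
\newcommand{\Gs}{\mathcal G}
\newcommand{\bz}{\mathbf z}
\newcommand{\bx}{\mathbf x}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bD}{\mathbf D}
\newcommand{\pl}{\underline p}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\nr}[1]{\lVert #1\rVert_{\Rs}}
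\DeclareMathOperator*{\argmax}{arg\,max}

\title{Joint Noncompliance in Multi-Arm RCTs:\\ Independent Subjects Are the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analyses of imperfect compliance usually assume that each unit responds only to its own assignment. This fails when one agency decides who is served, when arms have capacity limits, or when subjects trade places. We study multi-arm experiments in which an implementer chooses the whole allocation, with arbitrary preferences and constraints, and pays a cost for each deviation. We prove that independent subjects are the worst case: no product of nonnegative unit-level statistics has a larger expectation than it can have without interference. The inequality is exact for every sample size and number of arms, and it holds separately for acyclic, ordered monotone, stable, and strictly stable compliance. Exponential tests and confidence bounds for these models therefore need no adjustment. Moreover, the data from a single experiment lie within order $n^{-1/2}$, in Kolmogorov distance, of a population without interference that has the same potential outcomes. No network, cluster, or large-market structure is assumed. We also give a necessary and sufficient condition for the inequality that applies to decentralized take-up.
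\end{abstract}

\section{Introduction}\label{sec:intro}

Field experiments are usually carried out by organizations with objectives of their own. In the four-arm randomized controlled trial (RCT) of \citet{tdj2015}, the departures from protocol were made by the implementing agencies. An agency has one budget and one staff. Whether it serves a community can therefore depend on what it was told to do in every other community. The same is true when an arm has a fixed number of places or when subjects can exchange them.

The theory of noncompliance largely assumes this dependence away. Since \citet{ia1994} and \citet{air1996}, each unit has had a compliance function $R$ that maps its own assignment to its own treatment. This is part of the stable unit treatment value assumption (SUTVA). Identification results, bounds, and specification tests then follow from restrictions on $R$.

\citet{kaji2026} gives these restrictions a common foundation in multi-arm experiments. A subject compares the benefit of each arm with a positive cost of leaving her assignment. This model generates exactly the \emph{acyclic} compliance functions, and restrictions on the costs generate the ordered monotone, stable, and strictly stable ones. Kaji motivates the analysis with the experiment of \citet{tdj2015}, but maintains SUTVA. We apply the same choice model to the party that made the choices in that experiment. An \emph{implementer} selects the treatments of all $n$ units at once. Her benefit is an arbitrary function of the whole allocation, and her feasible set is arbitrary.

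Our first question is whether rationality still restricts the data. The difficulty is that the experiment now contains one decision rather than $n$, and changing one assignment can change every treatment. Theorem~\ref{thm:main} shows that, for all nonnegative functions $f_1,\ldots,f_n$ of assignment and receipt,
\begin{equation}\label{eq:product}
\E\prod_{i=1}^n f_i(Z_i,D_i)\ \le\ \prod_{i=1}^n\ \max_{R\in\Rs}\E f_i\bigl(Z_i,R(Z_i)\bigr),
\end{equation}
where $\Rs$ is the acyclic class. Under each of Kaji's cost restrictions, $\Rs$ can be replaced by the corresponding smaller class. The right side is the largest value that independent subjects can produce. Any test or confidence bound justified by the expectation of a product, including Hoeffding, Bernstein, and betting bounds, thus keeps its finite-sample guarantee.

Our second question is what can replace the implementer when take-up is decentralized. For a family of models that includes ordered monotonicity and strict stability, Theorem~\ref{thm:perfect} gives a condition on pairs of assignment vectors that is necessary and sufficient for \eqref{eq:product}. Queues satisfy it, as do certain games with a unique equilibrium. With three or more arms, the acyclic class is outside this family, and the pairwise condition is not enough.

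Our third question is whether identification results survive as well. Theorem~\ref{thm:equiv} treats all of them together. With high probability, the empirical distribution of outcomes and treatments in each arm is within order $n^{-1/2}$ of the distribution generated by a population that satisfies SUTVA, has compliance functions in $\Rs$, and has the actual potential outcomes of the $n$ units. Outcomes are arbitrary real numbers. The result also covers any finite schedule of incentives to which units respond with different intensities, a case in which \eqref{eq:product} itself can fail.

The closest literature studies instruments under interference, beginning with \citet{sobel2006}. \citet{ki2016} and \citet{oa2026} allow spillovers in outcomes but exclude them from take-up. \citet{ijm2021} and \citet{vb2023} allow spillovers in take-up within many separate groups. \citet{hy2024} identify complier effects on a single network and estimate them when interference decays with distance. Their estimands average over the randomization, and the decay is what connects that average to the one experiment observed. Elsewhere the connection comes from limited interference \citep{sah2021}, a low-dimensional market price \citep{mkw2025}, or the structure of a waiting list \citep{cb2020}. \citet{be2026} interpret multi-treatment instrumental variable coefficients as effects of capacity expansions. We place no limit on the strength or pattern of interference in take-up, and obtain the connection from optimization. Randomization inference under constant effects \citep{ir2005} and inference on attributable contrasts \citep{choi2024} also tolerate arbitrary dependence, but they make no use of compliance restrictions.

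A second literature derives the observable content of compliance restrictions. \citet{bp1997} treat two arms, \citet{bhmsv2025} give bounds under generalized monotonicity, and \citet{bht2025} give the sharp testable implications of strict stability. \citet{kp2025} represent general restrictions by a graph and connect sharpness to perfect graphs. We use their graph in Section~\ref{sec:decentralized}. These papers describe a population of independent units or groups. Our results show when the description also applies to one joint decision.

Several tools come from combinatorics. We use the branching polytope of \citet{edmonds1967}. Our counting step is a rank argument of the kind used by \citet{haemers1979} for Shannon capacity and by \citet{cfgls1993} and \citet{blokhuis1993} for the Sperner capacity of the cyclic triangle. The pairwise condition resembles the local orthogonality principle of \citet{fritz2013}, and the counterexample in Section~\ref{sec:pentagon} is built on the pentagon code of \citet{shannon1956}. Deriving Chernoff bounds from product moments follows \citet{ps1997}.

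Some matters are left open. We relax SUTVA for treatment receipt only, so a unit's outcome still depends on its own treatment alone. We do not justify normal critical values. We do not treat unordered monotonicity, whose representation in \citet{kaji2026} restricts benefits. Assignments are independent across units, and our extension to complete randomization loses a logarithmic factor.

Section~\ref{sec:setup} sets up the experiment, and Section~\ref{sec:failure} shows that unit-level restrictions are insufficient. Section~\ref{sec:implementer} presents the main inequality. Section~\ref{sec:decentralized} treats decentralized take-up, and Section~\ref{sec:transfer} derives the consequences for inference and identification. Proofs are collected in the appendices.

\section{Experiments with joint compliance}\label{sec:setup}

There are $n$ units and a set of treatments $\K=\{1,\ldots,K\}$. Unit $i$ receives an assignment $Z_i$ in a finite set $\Zs$. In a multi-arm RCT, $\Zs=\K$. Bold letters denote vectors over units. An \emph{allocation rule} is any map $\bD:\Zs^n\to\K^n$, and unit $i$ receives $D_i=D_i(\bZ)$. The following assumption is in force throughout.

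\begin{assumption}[Independent assignment and exclusion]\label{ass:main}
The assignments are independent, with known probabilities $p_{iz}=P(Z_i=z)\ge\pl>0$. The rule $\bD$ and the potential outcomes $Y_{id}\in\mathbb R$ are fixed, and the observed outcome is $Y_i=Y_{iD_i}$.
\end{assumption}

The rule may be related to the potential outcomes in any way. Shocks that are independent of $\bZ$ are handled by conditioning on them.

A \emph{compliance function} is a map $R:\Zs\to\K$, and $\Rs$ denotes a nonempty class of such maps. SUTVA is the special case $D_i(\bz)=R_i(z_i)$. We use four classes for $\Zs=\K$, with the terminology of \citet{kaji2026}. A function $R$ is
\begin{itemize}
\item \emph{acyclic} if its only cycles are fixed points;
\item \emph{ordered monotone} if it is nondecreasing;
\item \emph{stable} if $R\circ R=R$;
\item \emph{strictly stable} if $R(z)$ is the same for all $z$ with $R(z)\ne z$.
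\end{itemize}
With two arms, each class consists of compliers, always-takers, and never-takers.

\begin{definition}[Domination]\label{def:dom}
A rule $\bD$ is \emph{dominated by $\Rs$} if \eqref{eq:product} holds for all $f_1,\ldots,f_n:\Zs\times\K\to[0,\infty)$.
\end{definition}

Since potential outcomes are fixed, any function of $(Z_i,D_i,Y_i)$ is a unit-specific function of $(Z_i,D_i)$. The definition therefore covers statistics that use outcomes. It also does not depend on the assignment probabilities. With $F_i(z,d)=p_{iz}f_i(z,d)$, inequality \eqref{eq:product} becomes
\begin{equation}\label{eq:counting}
\sum_{\bz\in\Zs^n}\prod_{i=1}^nF_i\bigl(z_i,D_i(\bz)\bigr)\le\prod_{i=1}^n\nr{F_i},
\qquad
\nr F=\max_{R\in\Rs}\sum_{z\in\Zs}F(z,R(z)).
\end{equation}

\section{Failure of unit-level restrictions}\label{sec:failure}

The usual way to extend a compliance restriction to interference is to impose it on each unit with the other assignments held fixed. That is, one requires $D_i(\cdot,\bz_{-i})\in\Rs$ for all $i$ and $\bz_{-i}$. The \emph{expected} data are then those of a mixture of types in $\Rs$. The realized data can be very different.

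Identify the arms with the integers modulo $K$, assign them uniformly, and let
\begin{equation}\label{eq:parity}
D_i(\bz)=
\begin{cases}
z_i+1,&z_1+\cdots+z_n\equiv0,\\
z_i,&\text{otherwise}.
\end{cases}
\end{equation}
Given $\bz_{-i}$, unit $i$ deviates from exactly one assignment. Its compliance function is strictly stable, and hence stable and acyclic. Yet with probability $1/K$, however large $n$ is, every unit moves to the next arm. The observed compliance table is then a cycle, which no mixture of acyclic types can approach. With two arms, half of all experiments appear to consist entirely of defiers.

A single experiment therefore requires a restriction on how units respond together. The next section shows that rational choice supplies one.

\section{A rational implementer}\label{sec:implementer}

\subsection{The model and the product inequality}

Let $\Zs=\K$. The implementer has a nonempty set $\Xs\subseteq\K^n$ of feasible allocations and a benefit function $B:\Xs\to\mathbb R$. She observes all assignments and chooses
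\begin{equation}\label{eq:model}
\bD(\bz)\in\argmax_{\bx\in\Xs}\ B(\bx)-\sum_{i=1}^nC_i(z_i,x_i),
\qquad C_i(z,d)>C_i(z,z)=0\quad(d\ne z).
\end{equation}
Ties may be broken in any way. The researcher knows none of $\Xs$, $B$, and $C_i$, and the assigned vector need not be feasible.

The model of \citet{kaji2026} is the case in which $\Xs=\K^n$ and $B$ and the tie-breaking are separable across units. In general, $\Xs$ can encode budgets and capacities. The benefit can encode travel costs, economies of scale, and private knowledge of outcomes. The implementer may also be notional. If subjects have quasilinear utility and reach an efficient allocation by trading or bargaining, that allocation solves \eqref{eq:model} with $B$ equal to their total benefit.

\begin{theorem}[Independent subjects are the worst case]\label{thm:main}
Let $\bD$ satisfy \eqref{eq:model}, for any $n$ and $K$.
\begin{enumerate}
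\item[(i)] $\bD$ is dominated by the acyclic class.
\item[(ii)] If $C_i(z,d)+C_i(z',d')<C_i(z,d')+C_i(z',d)$ for all $i$, $z<z'$, and $d<d'$, then $\bD$ is dominated by the ordered monotone class.
\item[(iii)] If $C_i(z,d)=c_{id}\ind{d\ne z}$ for all $i$, then $\bD$ is dominated by the stable class.
\item[(iv)] If the costs are as in (iii) and the maximizer is unique at every $\bz$, then $\bD$ is dominated by the strictly stable class.
\end{enumerate}
\end{theorem}

The inequality cannot be improved for any choice of $f_1,\ldots,f_n$. By \citet[Theorems~3--5]{kaji2026}, every member of each class arises from a single subject with the corresponding costs. Giving each unit the function that maximizes its factor in \eqref{eq:product} yields equality.

\subsection{Why rationality suffices}

Part (i) rests on two observations. The first concerns a single unit. The deviations of an acyclic compliance function form a forest directed toward its fixed points. Edmonds' description of such forests reduces \eqref{eq:counting} to two kinds of indicator functions. One records that the assignment equals a given arm. The other records a deviation from one arm of a set $S$ to another arm of $S$, which an acyclic function can make at most $|S|-1$ times.

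The second observation extends this count to many units. Fix a set $A$ of units, sets of arms $S_i$ for $i\in A$, and the assignments outside $A$. Then
\begin{equation}\label{eq:rank}
\#\bigl\{\bz_A:\ z_i\in S_i\text{ and }D_i(\bz)\in S_i\setminus\{z_i\}\text{ for all }i\in A\bigr\}\le\prod_{i\in A}(|S_i|-1).
\end{equation}
The reason is that the implementer is strictly better off when any of her deviations are ratified, meaning that those units are assigned the treatments she gave them. We attach to each assignment vector a signed sum of its ratifications. Her maximized payoff orders these sums into a triangular system, so they are linearly independent. They lie in a space whose dimension is the right side of \eqref{eq:rank}.

\begin{remark}[Nonadditive costs]
The proof of (i) uses only that ratification strictly raises the maximized payoff. It therefore applies to any cost $C(\bz,\bx)$ that strictly falls whenever a coordinate $z_i\ne x_i$ is replaced by $x_i$. An example is any strictly increasing penalty on the total number of deviations.
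\end{remark}

\subsection{The role of the cost restrictions}\label{sec:pentagon}

One might expect every cost restriction to give domination by the class that it generates for one subject. This is false. Take five arms, indexed modulo $5$, and let $C(z,z+j)=j+1/2$ for $j=1,\ldots,4$. A direct move is strictly cheaper than a move in two steps, so a single subject with these costs is stable. A stable function has $R(z)=z+1$ for at most two values of $z$, since no two such values can be consecutive.

Now take two units with these costs, $B=0$, and $\Xs=\{(k+1,2k+1):k=0,\ldots,4\}$. At $\bz=(k,2k)$, the allocations with indices $k,\ldots,k+4$ cost $3$, $6$, $3.5$, $7$, and $4.5$. Both units thus move to the next arm at five assignment vectors. For $F_i(z,d)=\ind{d=z+1}$ and the stable class, the left side of \eqref{eq:counting} is at least $5$ and the right side is $4$. Here the implementer does strictly more than independent subjects can. Theorem~\ref{thm:equiv} will show that the root-$n$ conclusion survives nonetheless.

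\section{Decentralized take-up}\label{sec:decentralized}

We next consider arbitrary rules and any finite $\Zs$. Given $\Rs$, call a pair $(z,d)$ \emph{possible} if $R(z)=d$ for some $R\in\Rs$. Call $(z,d)$ and $(z',d')$ \emph{compatible} if $z\ne z'$ and one $R\in\Rs$ generates both. These are the vertices and edges of the potential response graph of \citet{kp2025}. A set of pairs is \emph{exclusive} if no two of its members are compatible.

\begin{definition}[Perfect class]
The class $\Rs$ is \emph{perfect} if every $F\ge0$ supported on possible pairs satisfies $F\le\sum_E\lambda_E\mathbf 1_E$ for some exclusive sets $E$ and weights $\lambda_E\ge0$ with $\sum_E\lambda_E\le\nr F$.
\end{definition}

In a perfect graph with nonnegative vertex weights, the largest weight of a clique equals the smallest total weight of a fractional cover by independent sets \citep{lovasz1972,chvatal1975}. A class is therefore perfect whenever its graph is perfect and every clique is generated by a single $R\in\Rs$.

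\begin{theorem}[Characterization of domination]\label{thm:perfect}
Let $\Rs$ be perfect. A rule $\bD$ is dominated by $\Rs$ if and only if
\begin{enumerate}
\item[(a)] $(z_i,D_i(\bz))$ is possible for all $i$ and $\bz$, and
\item[(b)] for all $\bz\ne\bz'$, there is a unit $i$ for which $(z_i,D_i(\bz))$ and $(z_i',D_i(\bz'))$ are compatible.
\end{enumerate}
The nondecreasing functions on any linearly ordered $\Zs$, the strictly stable class, and every class with $|\Zs|=2$ are perfect.
\end{theorem}

Condition (b) asks that, when any group of units is reassigned, at least one of them respond in a way that the model allows. The theorem covers variable treatment intensity \citep{ai1995}, encouragement designs \citep{bht2025}, and program substitution with a binary offer \citep{kw2016}.

Queues satisfy the condition. Suppose units choose in a fixed order, each using a function in $\Rs$ that may depend on all earlier assignments and choices. The first unit whose assignment differs between $\bz$ and $\bz'$ uses the same function in both cases, which gives (b).

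Games give a second example. Let unit $i$ have payoff $B_i(\bx)-c_{ix_i}\ind{x_i\ne z_i}$, with $c_{id}>0$ and arbitrary peer effects in $B_i$. Suppose there is a unique pure equilibrium at every assignment, including those in which some units are unassigned and pay the cost for every arm. Then the equilibrium is dominated by the strictly stable class. Indeed, a reassigned unit that complies under $\bz$ or under $\bz'$ has compatible pairs. If every reassigned unit deviates under both, then $\bD(\bz)$ and $\bD(\bz')$ are both equilibria of the game in which these units are unassigned. They coincide, and (b) follows.

For $K\ge3$ the acyclic class is not perfect. Two pairs with different assignments are compatible unless they exchange two arms, so the rule \eqref{eq:parity} satisfies (a) and (b). But all units deviate at $K^{n-1}$ assignment vectors, which exceeds $(K-1)^n$ for large $n$. Thus Theorem~\ref{thm:main}(i) cannot be obtained from pairwise compatibility.

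\section{Inference and identification from one experiment}\label{sec:transfer}

\subsection{Finite-sample tests and bounds}

Bounds and tests under SUTVA typically rest on a statistic whose mean is bounded for every allowed type. Domination lets us use the same statistic with the same exponential guarantee.

\begin{corollary}[Valid inference]\label{cor:inference}
Let $\bD$ be dominated by $\Rs$. Let each function $g_i(z,d,y)$ take values in an interval of length $L$ and satisfy
\[
\sum_{z}p_{iz}\,g_i\bigl(z,R(z),Y_{iR(z)}\bigr)\le\psi_i\qquad\text{for all }R\in\Rs.
\]
Write $\hat g_i=g_i(Z_i,D_i,Y_i)$ and $\bar\psi=n^{-1}\sum_i\psi_i$. Then, for $u\ge0$,
\[
P\Bigl(\frac1n\sum_i\hat g_i>\bar\psi+u\Bigr)\le e^{-2nu^2/L^2}.
\]
Also, $\E\prod_i\{1+\lambda(\hat g_i-\theta)\}\le1$ for all $\theta\ge\bar\psi$ and $\lambda\ge0$ such that the functions $1+\lambda(g_i-\theta)$ are nonnegative.
\end{corollary}

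The second statement validates betting confidence bounds with fixed or averaged stakes, which can adapt to the variance \citep{wr2024}. Taking $\psi_i=Y_{it}-Y_{is}$ gives lower confidence bounds for the average effect of $t$ against $s$. With finitely many outcome values, linear programming duality writes the sharp lower bound under $\Rs$ as the largest mean of such a statistic. Thus the statistics behind the sharp bounds are all covered.

The same argument determines which compliance tables rational choice can produce. Let $\hat q(d\mid z)=n^{-1}\sum_i\ind{Z_i=z,D_i=d}/p_{iz}$.

\begin{corollary}[Sharp restrictions on compliance tables]\label{cor:table}
A table of conditional probabilities $q(d\mid z)$ is generated by a mixture of acyclic compliance functions if and only if
\begin{equation}\label{eq:table}
\sum_{z,d\in S,\ z\ne d}q(d\mid z)\le|S|-1\qquad\text{for all }S\subseteq\K\text{ with }|S|\ge2.
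\end{equation}
Under any implementer satisfying \eqref{eq:model}, the probability that $\hat q$ violates a given inequality by more than $u$ is at most $\exp(-2n\pl^2u^2)$.
\end{corollary}

In the tabulation of the experiment of \citet{tdj2015} by \citet[Table~1]{kaji2026}, the four deviation rates sum to $0.94$. That table therefore satisfies all of \eqref{eq:table}. A formal test would count the randomized communities rather than households.

\subsection{An equivalent population without interference}

We now compare the entire data set with the model under SUTVA. Give each unit a probability distribution $\pi_i$ on $\Rs$ and keep its potential outcomes. This population, denoted by $\pi$, has no interference. Its observable distribution and the empirical counterpart are
\begin{align*}
H_\pi(y,d\mid z)&=\frac1n\sum_{i=1}^n\pi_i\{R:R(z)=d\}\,\ind{Y_{id}\le y},\\
\hat H(y,d\mid z)&=\frac1n\sum_{i=1}^n\frac{\ind{Z_i=z,\ D_i=d,\ Y_i\le y}}{p_{iz}}.
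\end{align*}
The distance from the data to the nearest such population is
\[
\Delta=\min_\pi\ \sum_{z,d}\ \sup_{y\in\mathbb R}\bigl|\hat H(y,d\mid z)-H_\pi(y,d\mid z)\bigr|.
\]

The next theorem also covers general incentive schedules, such as a finite list of price vectors. For any real matrix $C$ on $\Zs\times\K$, let $\Rs(C)$ consist of the functions $R$ for which some $\beta\in\mathbb R^K$ satisfies $R(z)\in\argmax_d\{\beta_d-C(z,d)\}$ for all $z$. This is the additive random utility model with schedule $C$ and arbitrary tie-breaking.

\begin{theorem}[Equivalence at the root-$n$ rate]\label{thm:equiv}
Suppose that either
\begin{enumerate}
\item[(i)] $\bD$ is dominated by $\Rs$, or
\item[(ii)] $\Rs=\Rs(C)$ and $\bD(\bz)\in\argmax_{\bx\in\Xs}\{B(\bx)-\sum_ic_iC(z_i,x_i)\}$ for all $\bz$, where $\Xs$, $B$, and $c_1,\ldots,c_n>0$ are arbitrary.
\end{enumerate}
Then, for all $n$, all potential outcomes, and all $u\ge0$,
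\[
P\Bigl(\Delta>\kappa\,\frac{1+u}{\sqrt n}\Bigr)\le e^{-u^2}.
\]
The constant $\kappa$ depends only on $\Zs$, $K$, $\Rs$, and $\pl$, and in case (ii) on $C$.
\end{theorem}

The rate is that of ordinary sampling error, and it cannot be improved even under full compliance. Case (i) includes every rule in Theorems~\ref{thm:main} and~\ref{thm:perfect}, with a constant free of benefits, costs, and constraints.

Suppose a functional $T$ identifies or bounds a causal parameter in all populations with types in $\Rs$, and is Lipschitz in the distance above. Then $T(\hat H)$ does the same for the nearest population, up to an error of order $n^{-1/2}$. If the parameter depends only on potential outcomes, its value in that population is its true value among the $n$ units.

Parameters defined by compliance types need more care in interpretation. Consider the ordered class, outcomes in $[0,1]$, and assignments $z<z'$. Let $w_{id}=\pi_i\{R:R(z)<d\le R(z')\}$ for a nearest $\pi$. The estimated reduced form and first stage are within order $n^{-1/2}$ of
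\[
\frac1n\sum_{i}\sum_{d=2}^Kw_{id}(Y_{id}-Y_{i,d-1})
\qquad\text{and}\qquad
\frac1n\sum_i\sum_{d=2}^Kw_{id}.
\]
When the first stage is bounded away from zero, their ratio thus estimates an average of the actual causal responses with nonnegative, bounded weights, as in \citet{ai1995}. The weights describe an as-if population and may depend on the realized assignment and the potential outcomes. Dependence on the assignment is unavoidable, since one unit's assignment can decide which half of the sample the implementer is willing to serve.

The impossibility theorem of \citet[Theorem~2]{kaji2026} for margin-specific effects remains in force, because independent subjects are a special case. Kaji's two-stage design remains valid as well. If each subject receives her assignment or her reported arm $s$, then \eqref{eq:counting} holds term by term within that report group for the class $\{R:R(z)\in\{z,s\}\text{ for all }z\}$. This is true however the administrator rations reassignments.

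\begin{remark}[Complete randomization]
Complete randomization with arm sizes $n_z>0$ is independent assignment with $p_{iz}=n_z/n$, conditioned on an event of probability at least $(n+1)^{-|\Zs|}$. Every tail bound above then holds after multiplication by $(n+1)^{|\Zs|}$. The rate in Theorem~\ref{thm:equiv} becomes $\sqrt{\log n/n}$.
\end{remark}

\section{Conclusion}

Compliance models are written for subjects who decide separately, while compliance in the field is often decided jointly. When the joint decision is rational and deviations are costly, the models remain valid in a strong sense. For the acyclic, ordered monotone, stable, and strictly stable classes, interference in take-up cannot raise the expectation of a product statistic above its worst case under SUTVA. The data from one experiment also stay within sampling error of a population without interference. A researcher who can defend the choice model therefore need not specify who affects whose take-up in order to use these tests and bounds.

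\appendix

\section{Domination}\label{app:domination}

For sets $E_1,\ldots,E_n\subseteq\Zs\times\K$, let
\[
N(E_1,\ldots,E_n)=\#\{\bz:(z_i,D_i(\bz))\in E_i\text{ for all }i\}.
\]
If $0\le F_i\le\sum_E\lambda_{iE}\mathbf 1_E$ with $\lambda_{iE}\ge0$, expanding the product gives
\begin{equation}\label{eq:expand}
\sum_{\bz}\prod_iF_i(z_i,D_i(\bz))\le\sum_{E_1,\ldots,E_n}N(E_1,\ldots,E_n)\prod_i\lambda_{iE_i}.
\end{equation}

We also use a reduction to deviations. Let $\Rs$ be the acyclic, stable, or strictly stable class. For $F\ge0$, put $G(z,d)=\max\{F(z,d)-F(z,z),0\}$, which vanishes on the diagonal. Then
\begin{equation}\label{eq:split}
F(z,d)\le F(z,z)+G(z,d),\qquad \sum_zF(z,z)+\nr G\le\nr F.
\end{equation}
For the second inequality, take $R$ attaining $\nr G$ and reset $R(z)$ to $z$ wherever $G(z,R(z))=0$. Each of the three classes is closed under such resets. The resulting function $R'$ has $\sum_zF(z,R'(z))=\sum_zF(z,z)+\nr G$.

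We prove Theorem~\ref{thm:perfect} first, since it is used for part (ii) of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
Suppose (a) and (b) hold. By (a), setting each $F_i$ to zero on impossible pairs changes neither side of \eqref{eq:counting}. Cover each $F_i$ by exclusive sets with total weight at most $\nr{F_i}$. If $E_1,\ldots,E_n$ are exclusive, (b) gives $N(E_1,\ldots,E_n)\le1$. Hence \eqref{eq:expand} gives \eqref{eq:counting}.

If (a) fails at $(i,\bz)$, let $F_i$ be the indicator of $(z_i,D_i(\bz))$ and let the other $F_j$ equal one. The left side of \eqref{eq:counting} is positive and the right side is zero. If (b) fails at $\bz\ne\bz'$, let each $F_i$ be the indicator of $\{(z_i,D_i(\bz)),(z_i',D_i(\bz'))\}$. Then $\nr{F_i}\le1$ for every $i$, while the left side is at least $2$.

It remains to check the three examples. For nondecreasing functions, write $(z,d)\prec(z',d')$ if $z<z'$ and $d\le d'$. This is a strict partial order. Compatible pairs are comparable, and every chain extends to a nondecreasing function. Let $m(v)$ be the largest $F$-weight of a chain with top element $v$, so $F(v)\le m(v)\le\nr F$. Attach to $v$ the interval $[m(v)-F(v),m(v))$. If $v\prec v'$, then $m(v')-F(v')\ge m(v)$, so their intervals are disjoint. For each $t\in[0,\nr F)$, the pairs whose intervals contain $t$ therefore form an exclusive set $E_t$, and $F=\int\mathbf 1_{E_t}\,dt$.

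For the strictly stable class, use \eqref{eq:split}. The sets $\{z\}\times\K$ are exclusive, and we give them weights $F(z,z)$. For each $d$, lay intervals of lengths $G(z,d)$, $z\ne d$, end to end from zero. Their total length is at most $\nr G$, because the constant function $d$ is strictly stable. The pairs whose intervals contain a given $t$ are deviations with distinct destinations, so they form an exclusive set. Integrating over $t$ covers $G$ with weight at most $\nr G$.

If $|\Zs|=2$, the graph is bipartite and hence perfect. Each clique is a vertex or an edge, and so is generated by one member of $\Rs$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first two steps prove (i), the third proves (ii), and the fourth proves (iii) and (iv).

\textit{Step 1 (covering one unit).} A branching in a directed graph is a set of arcs with no cycle and with at most one arc entering each vertex. A function $R$ is acyclic exactly when the arcs from $R(z)$ to $z$, for $R(z)\ne z$, form a branching on $\K$. The theorem of \citet{edmonds1967} on the branching polytope therefore says that the convex hull of the vectors $(\ind{R(z)=d})_{z\ne d}$, for acyclic $R$, is given by
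\begin{equation}\label{eq:edmonds}
q_{zd}\ge0,\qquad\sum_{d\ne z}q_{zd}\le1\quad(z\in\K),\qquad\sum_{z,d\in S,\ z\ne d}q_{zd}\le|S|-1\quad(|S|\ge2).
\end{equation}
Thus $\nr G$ is the maximum of $\sum_{z\ne d}G(z,d)q_{zd}$ subject to \eqref{eq:edmonds}. Linear programming duality gives $\alpha_z,\beta_S\ge0$ with
\[
G(z,d)\le\alpha_z+\sum_{S\ni z,d}\beta_S\quad(z\ne d),\qquad
\sum_z\alpha_z+\sum_S\beta_S(|S|-1)=\nr G.
\]
Define $E^z=\{z\}\times\K$ with $r(E^z)=1$, and $E^S=\{(z,d)\in S^2:z\ne d\}$ with $r(E^S)=|S|-1$. Give these sets the weights $F(z,z)+\alpha_z$ and $\beta_S$. By \eqref{eq:split}, every $F\ge0$ then satisfies
\[
F\le\sum_E\lambda_E\mathbf 1_E,\qquad\sum_E\lambda_Er(E)\le\nr F.
\]
By \eqref{eq:expand}, it suffices to show $N(E_1,\ldots,E_n)\le\prod_ir(E_i)$ for sets of these two kinds. Sets of the first kind fix the assignments of their units. If $A$ is the set of remaining units, the claim is \eqref{eq:rank}, which is trivial for empty $A$.

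\textit{Step 2 (counting joint deviations).} Fix the assignments outside $A$, and identify $\bz$ with $\bz_A\in\K^A$. Let $\mathcal T$ be the set counted in \eqref{eq:rank}. For $\bz\in\mathcal T$, define a function on $\K^A$ by
\[
v_{\bz}(\bz')=\prod_{i\in A}\bigl(\ind{z_i'=z_i}-\ind{z_i'=D_i(\bz)}\bigr).
\]
The $i$th factor is supported on $S_i$ and sums to zero. Such functions form a space of dimension $|S_i|-1$. Hence all the $v_{\bz}$ lie in one tensor product space of dimension $\prod_{i\in A}(|S_i|-1)$.

Let $V(\bz)$ be the maximum in \eqref{eq:model}. We have $v_{\bz}(\bz)=1$. If $\bz'\ne\bz$ and $v_{\bz}(\bz')\ne0$, then $\bz'$ is obtained by replacing $z_i$ with $D_i(\bz)$ on a nonempty set $J\subseteq A$. The allocation $\bD(\bz)$ is still feasible at $\bz'$, so
\begin{equation}\label{eq:ratify}
V(\bz')\ge V(\bz)+\sum_{i\in J}C_i(z_i,D_i(\bz))>V(\bz).
\end{equation}
Suppose $\sum_{\bz\in\mathcal T}a_{\bz}v_{\bz}=0$ with some coefficient nonzero. Among the vectors with nonzero coefficients, choose $\bz^*$ with the smallest $V$. By \eqref{eq:ratify}, every other such vector $\bz$ has $v_{\bz}(\bz^*)=0$. Evaluating the sum at $\bz^*$ gives $a_{\bz^*}=0$, a contradiction. The functions $v_{\bz}$ are linearly independent, which proves \eqref{eq:rank} and part (i).

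\textit{Step 3 (ordered costs).} All pairs are possible, so by Theorem~\ref{thm:perfect} we need only check (b). Let $\bz\ne\bz'$, $\bx=\bD(\bz)$, and $\bx'=\bD(\bz')$. Adding the two optimality inequalities cancels $B$ and gives
\[
\sum_i\bigl[C_i(z_i,x_i)+C_i(z_i',x_i')-C_i(z_i,x_i')-C_i(z_i',x_i)\bigr]\le0.
\]
Units with $z_i=z_i'$ contribute zero. If (b) failed, every other unit would have $(z_i-z_i')(x_i-x_i')<0$ and would contribute a strictly positive term. This contradiction proves (ii).

\textit{Step 4 (destination costs).} Let $\Rs$ be the stable class in (iii) and the strictly stable class in (iv). Apply the first inequality of \eqref{eq:split} to each $F_i$ and expand. The left side of \eqref{eq:counting} is at most
\[
\sum_{A\subseteq\{1,\ldots,n\}}\ \sum_{\bz_{A^c}}\ \prod_{i\notin A}F_i(z_i,z_i)\ \sum_{\bz_A}\prod_{i\in A}G_i(z_i,D_i(\bz)).
\]
By the second inequality of \eqref{eq:split}, it suffices to bound the innermost sum by $\prod_{i\in A}\nr{G_i}$. Fix $A\ne\varnothing$ and $\bz_{A^c}$. The objective in \eqref{eq:model} equals
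\[
W(\bx)+\sum_{i\in A}c_{ix_i}\ind{x_i=z_i},\qquad
W(\bx)=B(\bx)-\sum_{i\notin A}C_i(z_i,x_i)-\sum_{i\in A}c_{ix_i}.
\]
Let $M=\argmax_{\Xs}W$ and $T_i=\{x_i:\bx\in M\}$. These sets do not depend on $\bz_A$.

Consider a $\bz_A$ with a nonzero term, so that every unit in $A$ deviates. The chosen allocation has payoff $W(\bD(\bz))$. Each $\bx\in M$ has payoff at least $\max W$, and strictly more if $x_i=z_i$ for some $i\in A$. Optimality therefore forces $\bD(\bz)\in M$ and $z_i\notin T_i$ for all $i\in A$. Hence
\[
\sum_{\bz_A}\prod_{i\in A}G_i(z_i,D_i(\bz))\le\prod_{i\in A}\ \sum_{z\notin T_i}\max_{d\in T_i}G_i(z,d).
\]
The function that fixes $T_i$ and sends each $z\notin T_i$ to a maximizing $d\in T_i$ is stable. The $i$th factor is thus at most $\nr{G_i}$, which proves (iii).

For (iv), the sum is zero unless some such $\bz_A$ exists. At that assignment every member of $M$ is optimal, so uniqueness makes $M$ a singleton. Each $T_i$ is then a singleton, and the function just constructed is strictly stable.
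\end{proof}

\section{Inference and equivalence}\label{app:equiv}

We use Hoeffding's lemma: if $X$ lies in an interval of length $L$, then $\E e^{X-\E X}\le e^{L^2/8}$ \citep{hoeffding1963}.

\begin{proof}[Proof of Corollary~\ref{cor:inference}]
For $\lambda\ge0$, apply \eqref{eq:product} to $f_i(z,d)=\exp[\lambda\{g_i(z,d,Y_{id})-\psi_i\}]$. Each factor on the right is at most $e^{\lambda^2L^2/8}$. Markov's inequality with $\lambda=4u/L^2$ gives the first claim. For the second, take $f_i(z,d)=1+\lambda\{g_i(z,d,Y_{id})-\theta\}$. The $i$th factor on the right lies between zero and $1+\lambda(\psi_i-\theta)$. By the inequality of arithmetic and geometric means, the product is at most $\{1+\lambda(\bar\psi-\theta)\}^n\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
The first claim is \eqref{eq:edmonds}, since conditional probabilities satisfy its other constraints automatically and the off-diagonal entries determine the diagonal. The second follows from Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:inference}, with $g_i(z,d,y)=\ind{(z,d)\in E^S}/p_{iz}$, $\psi_i=|S|-1$, and $L=1/\pl$.
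\end{proof}

The proof of Theorem~\ref{thm:equiv} uses two lemmas. Let
\[
\Gs=\Bigl\{g\in\mathbb R^{\Zs\times\K}:\sum_zg(z,R(z))\le0\text{ for all }R\in\Rs\Bigr\},
\qquad \xi_i(g)=\frac{g(Z_i,D_i)}{p_{iZ_i}}.
\]
Call a random vector $\xi\in\mathbb R^n$ \emph{upper $\sigma$-sub-Gaussian} if
\[
\E\exp(a\cdot\xi)\le\exp(\sigma^2\lVert a\rVert_2^2/2)\qquad\text{for all }a\in[0,\infty)^n.
\]

\begin{lemma}\label{lem:subg}
In either case of Theorem~\ref{thm:equiv}, there is a $\sigma$ such that $\xi(g)$ is upper $\sigma$-sub-Gaussian for every $g\in\Gs$ with $\lVert g\rVert_\infty\le1$. It depends only on $\pl$, and in case (ii) on $C$.
\end{lemma}

\begin{proof}
Fix $a\ge0$, and put $\gamma_i(z,d)=a_ig(z,d)/p_{iz}$ and $b_i=a_i/\pl$. Then $|\gamma_i|\le b_i$ and $\E\gamma_i(Z_i,R(Z_i))\le0$ for $R\in\Rs$. In case (i), \eqref{eq:product} with $f_i=e^{\gamma_i}$ and Hoeffding's lemma give the claim with $\sigma=1/\pl$.

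For case (ii), we bound the statistic by difference quotients of the maximized payoff, a device familiar from the study of spin glasses. For each $R$, the set $\{C':R\in\Rs(C')\}$ is a projection of a polyhedral cone and is therefore closed. There are finitely many $R$, so some $\eta>0$ satisfies
\begin{equation}\label{eq:usc}
\lVert C'-C\rVert_\infty\le\eta\quad\Longrightarrow\quad\Rs(C')\subseteq\Rs(C).
\end{equation}
Give unit $i$ the level $\ell(i)=\lfloor\log_2(c_i/b_i)\rfloor$, with $\ell(i)=\infty$ if $b_i=0$. For each finite level $\ell$ that occurs, put $t_\ell=\eta2^\ell$. For $0\le t\le t_\ell$, define
\[
V_{\ell,t}(\bz)=\max_{\bx\in\Xs}\Bigl\{B(\bx)-\sum_ic_iC(z_i,x_i)+t\sum_{i:\ell(i)=\ell}\gamma_i(z_i,x_i)\Bigr\},
\]
and let $U_\ell=\{V_{\ell,t_\ell}(\bZ)-V_{\ell,0}(\bZ)\}/t_\ell$. Evaluating the objective at $\bD(\bZ)$ shows that $U_\ell\ge\sum_{i:\ell(i)=\ell}\gamma_i(Z_i,D_i)$.

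We first bound the conditional mean of $U_\ell$. Let $\bD^t(\bz)$ be any maximizer. The function $t\mapsto V_{\ell,t}(\bz)$ is piecewise linear, and except at finitely many $t$ its derivative is $\sum_{i:\ell(i)=\ell}\gamma_i(z_i,D_i^t(\bz))$. Fix a unit $i$ of level $\ell$ and fix $\bz_{-i}$. Then $D_i^t(z,\bz_{-i})$ maximizes
\[
\beta_d-C(z,d)+t\gamma_i(z,d)/c_i
\]
over $d$. Here $c_i\beta_d$ is the maximum of the remaining terms of the objective over feasible $\bx$ with $x_i=d$, and $\beta_d$ is a sufficiently negative number if there is no such $\bx$. Since $tb_i/c_i\le\eta$, \eqref{eq:usc} gives $D_i^t(\cdot,\bz_{-i})\in\Rs(C)$. Hence $\E[\gamma_i(Z_i,D_i^t(\bZ))\mid\bZ_{-i}]\le0$. Summing over $i$ and integrating over $t$ yields $\E[U_\ell\mid\mathcal F_\ell]\le0$, where $\mathcal F_\ell$ is generated by the assignments of levels above $\ell$. Consequently
\[
a\cdot\xi(g)\le\sum_\ell\bigl(U_\ell-\E[U_\ell\mid\mathcal F_\ell]\bigr).
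\]

Now reveal the assignments one at a time, in decreasing order of level. The right side is a sum of martingale differences, and unit $j$ contributes only through the $U_\ell$ with $\ell\ge\ell(j)$. For such $\ell$, since $c_j\le2^{\ell(j)+1}b_j$, changing $Z_j$ changes $U_\ell$ by at most
\[
\frac{4c_j\lVert C\rVert_\infty}{t_\ell}+2b_j\ind{\ell=\ell(j)}
\le b_j\Bigl(\frac{8\lVert C\rVert_\infty}{\eta}\,2^{\ell(j)-\ell}+2\,\ind{\ell=\ell(j)}\Bigr).
\]
By independence and summation over $\ell\ge\ell(j)$, the $j$th martingale difference has absolute value at most $b_j(16\lVert C\rVert_\infty/\eta+2)$. Applying Hoeffding's lemma conditionally at each step gives the claim with $\sigma=(16\lVert C\rVert_\infty/\eta+2)/\pl$.
\end{proof}

Lemma~\ref{lem:subg} controls only nonnegative weights, so ordinary chaining does not apply. The next lemma chains along increasing lower brackets, adapting the bracketing argument of \citet{ossiander1987}. Write $\lVert a\rVert_n=\lVert a\rVert_2/\sqrt n$. An \emph{$\epsilon$-bracket} is a set $\{a:l\le a\le l'\}\subseteq\mathbb R^n$ with $\lVert l'-l\rVert_n\le\epsilon$.

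\begin{lemma}\label{lem:chain}
Let $L\ge1$. Suppose $\mathcal A\subseteq[0,L]^n$ can be covered by at most $e^{L/\epsilon}$ $\epsilon$-brackets for each $\epsilon\in(0,1]$, and $\xi$ is upper $\sigma$-sub-Gaussian. Then, with probability at least $1-e^{-u^2}$,
\[
\sup_{a\in\mathcal A}a\cdot\xi\le\kappa_L\,\sigma\sqrt n\,(1+u),
\]
where $\kappa_L$ depends only on $L$.
\end{lemma}

\begin{proof}
For each $j\ge1$, fix such a cover with $\epsilon=2^{-j}$. For $a\in\mathcal A$, let $l^j$ be the lower end of a bracket in this cover that contains $a$. Put $a^0=0$ and $a^j=\max(a^{j-1},l^j)$ coordinatewise. Then $a^{j-1}\le a^j\le a$ and $\lVert a-a^j\rVert_n\le L2^{-j}$. The increment $a^j-a^{j-1}$ is nonnegative and has Euclidean norm at most $L2^{1-j}\sqrt n$. As $a$ varies, it takes at most $\exp(L2^{j+1})$ values.

For $b\ge0$, Markov's inequality gives $P(b\cdot\xi>\sigma\lVert b\rVert_2\sqrt{2x})\le e^{-x}$. Apply this to every increment at step $j$, with $x=L2^{j+1}+j+u^2$. The total failure probability is at most $\sum_{j\ge1}e^{-j-u^2}\le e^{-u^2}$. Outside that event, since $a^j\to a$, every $a\in\mathcal A$ satisfies
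\[
a\cdot\xi\le\sigma L\sqrt n\sum_{j\ge1}2^{1-j}\sqrt{2(L2^{j+1}+j+u^2)}\le\kappa_L\,\sigma\sqrt n\,(1+u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
\textit{Step 1 (duality).} Let $\Phi$ be the set of arrays $\phi=(\phi_{zd})$ in which each $\phi_{zd}$ is a convex combination of the functions $\pm\ind{\,\cdot\le y}$, with $y$ ranging over the finitely many potential outcomes. Define the matrices $\phi_i(z,d)=\phi_{zd}(Y_{id})$, and for any real matrix $\varphi$ let $h(\varphi)=\max_{R\in\Rs}\sum_z\varphi(z,R(z))$. The sum of suprema defining $\Delta$ equals
\[
\max_{\phi\in\Phi}\ \frac1n\sum_i\Bigl[\frac{\phi_i(Z_i,D_i)}{p_{iZ_i}}-\sum_{R\in\Rs}\pi_i(R)\sum_z\phi_i(z,R(z))\Bigr].
\]
This expression is affine in each of $\phi$ and $\pi$, and both range over polytopes. The minimax theorem gives
\begin{equation}\label{eq:dual}
n\Delta=\max_{\phi\in\Phi}\sum_i\Bigl[\frac{\phi_i(Z_i,D_i)}{p_{iZ_i}}-h(\phi_i)\Bigr].
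\end{equation}

\textit{Step 2 (nonnegative coordinates).} Subdivide the polyhedral cone $\Gs$ by the coordinate orthants, and refine this subdivision to a finite simplicial fan. Let $g^1,\ldots,g^m$ generate its rays, with $\lVert g^k\rVert_\infty=1$. Each $g\in\Gs$ has a representation $g=\sum_k\mu_k(g)g^k$ with $\mu_k(g)\ge0$, given by its coordinates in a simplicial cone that contains it. The functions $\mu_k$ are continuous and piecewise linear on the convex set $\Gs$, and hence Lipschitz.

For any matrix $\varphi$, subtracting $h(\varphi)/|\Zs|$ from each entry gives an element of $\Gs$. Put
\[
\lambda_k(\varphi)=\mu_k\bigl(\varphi-h(\varphi)/|\Zs|\bigr),\qquad\xi^k=\xi(g^k)\qquad(k\le m).
\]
Let $\lambda_{m+1}$ and $\lambda_{m+2}$ be the positive and negative parts of $h$, and let $\xi_i^{m+1}=-\xi_i^{m+2}=1/(|\Zs|p_{iZ_i})-1$. Then
\begin{equation}\label{eq:coordinates}
\frac{\phi_i(Z_i,D_i)}{p_{iZ_i}}-h(\phi_i)=\sum_{k=1}^{m+2}\lambda_k(\phi_i)\,\xi_i^k.
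\end{equation}
Each $\lambda_k$ is nonnegative and Lipschitz and vanishes at zero. The number $m$ and the Lipschitz constants depend only on $\Zs$, $K$, and $\Rs$. Each $\xi^k$ is upper $\sigma$-sub-Gaussian. For $k\le m$ this is Lemma~\ref{lem:subg}. For the last two it follows from Hoeffding's lemma, because their coordinates are independent, have mean zero, and lie in intervals of length at most $1/\pl\le\sigma$.

\textit{Step 3 (bracketing).} For every probability measure $Q$, the monotone functions from $\mathbb R$ to $[0,1]$ can be covered by $\exp(\kappa_0/\epsilon)$ brackets of $L^2(Q)$ size $\epsilon$, where $\kappa_0$ is universal \citep[Theorem~2.7.5]{vw1996}. Each $\phi_{zd}$ is a difference of two such functions. Apply the bound for each $(z,d)$, with $Q$ the empirical distribution of $Y_{1d},\ldots,Y_{nd}$. We obtain at most $\exp(2\kappa_0K|\Zs|/\epsilon)$ systems of bounds $l_i\le\phi_i\le l_i'$, $i=1,\ldots,n$, that cover $\Phi$. In each system and for each $(z,d)$, the vector of widths has $\lVert\cdot\rVert_n$-norm at most $2\epsilon$.

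If $\Lambda$ is a Lipschitz constant of $\lambda_k$ for the $\ell^1$ norm, then
\[
|\lambda_k(\phi_i)-\lambda_k(l_i)|\le\Lambda\sum_{z,d}\{l_i'(z,d)-l_i(z,d)\}.
\]
Each system thus gives a bracket of size at most $4\Lambda K|\Zs|\epsilon$ for the vector $(\lambda_k(\phi_i))_{i\le n}$, whose coordinates lie in $[0,\Lambda K|\Zs|]$. The set of these vectors satisfies the hypothesis of Lemma~\ref{lem:chain}, with $L$ depending only on $\Zs$, $K$, and $\Rs$. Apply that lemma for each $k$, with $u^2+\log(m+2)$ in place of $u^2$. A union bound, together with \eqref{eq:dual} and \eqref{eq:coordinates}, gives $n\Delta\le\kappa\sqrt n\,(1+u)$ with probability at least $1-e^{-u^2}$.
\end{proof}

\begingroup
\small
\setlength{\bibsep}{2pt}
\endgroup
\end{document}
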